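\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\tilde{a}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Worst-Case Support Recovery from Compressed Measurements with
Interval Quantizers Needs $\Omega(k\log n)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse signal in $\R^n$ whose nonzero magnitudes lie in
$[1,2^\ell]$ can be described, with its exact support and $\ell$ accurate
bits, by $\Theta(k\ell+k\log\frac nk)$ bits. We show that compressed
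sensing with ordinary scalar quantizers cannot in general reach this
counting bound. Fix $\gamma>0$, let $\ell\ge2$, and suppose that at most
$(1-\gamma)n$ real linear measurements are quantized separately, each by
its own fixed partition of the line into intervals. For every matrix and
every choice of partitions, recovering all such signals takes
$\Omega(k\ell+k\log n)$ bits in total. This is tight when
$4k\le(1-\gamma)n$. At linear sparsity and constant $\ell$, saving any
constant fraction of the measurements therefore raises the cost from
$O(n)$ to $\Omega(n\log n)$ bits. Finally, in the fixed-point model with
worst-case errors, we find the optimal precision per measurement up to an
additive constant in two regimes. It is $\ell+\frac12\log k$ when $m/n$
is a constant at most $\frac12$ and $k/n$ is sufficiently small, and
$\ell+\log k$ when the number $m$ of measurements lies between
$Ck\log\frac{2n}{k}$ and $n/k$.
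\end{abstract}

\section{Introduction}

A vector $x\in\R^n$ with at most $k$ nonzero entries is determined by far
fewer than $n$ linear measurements
\[
y=Ax,\qquad A\in\R^{m\times n}.
\]
Random matrices with $m=O(k\log\frac{2n}{k})$ rows allow stable
reconstruction by $\ell_1$ minimization \cite{CRT,Donoho}, and Vandermonde
matrices allow algebraic reconstruction with $m=O(k)$ \cite{AT}.

A digital system keeps only finitely many bits of each measurement.
Ardestanizadeh, Cheraghchi and Shokrollahi \cite{ACS} therefore proposed
to judge a scheme by the total number of bits that it needs. They consider
signals of dynamic range at most $2^\ell$, and ask for the exact support
together with $\ell$ accurate bits. Their upper bounds are
$O(k\ell+k^2\log\frac nk)$ bits in total for Vandermonde matrices, and
$\ell+\log k+\frac12\log m+O(1)$ bits per measurement for matrices with a
restricted isometry property. Their benchmark is the counting bound, which
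in general has order
\begin{equation}\label{count}
k\ell+k\log(n/k).
\end{equation}
This leaves the question of whether a better matrix, with well-designed
quantizers, can attain \eqref{count}.

Scalar quantization is known to be wasteful in several senses. Goyal,
Fletcher and Rangan \cite{GFR} study its rate-distortion penalty for
random matrices. Counting the cells of a hyperplane arrangement shows
that, for any matrix, $b$ bits per measurement leave a worst-case
Euclidean error of $\Omega(2^{-b}k/m)$ on sparse signals in the unit
ball; see the survey \cite{BJKS}. That bound does not rule out exact
support recovery with constant $b$.

The closest lower bounds concern sign measurements. Acharya, Bhattacharyya
and Kamath \cite{ABK} prove a bound that is nearly quadratic in $k$ for
every matrix, using signals of unbounded dynamic range; see \cite{MMP} for
approximate support recovery. For bounded dynamic range, Bansal,
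Bhattacharyya, Chaturvedi and Scarlett \cite{BBCS} prove a bound of about
$k^{3/2}$ for Gaussian matrices. No bound on sign measurements that holds
for all matrices can exceed $O(n)$, because of the identity matrix. Such
bounds therefore cannot improve on \eqref{count} when $k$ is proportional
to $n$.

Our main result answers the question in the negative. Suppose that
$\ell\ge2$, that $m\le(1-\gamma)n$ for a constant $\gamma>0$, and that
each measurement passes through its own fixed quantizer with interval
cells. Then recovery of every signal requires
\[
\Omega(k\ell+k\log n)
\]
bits, and this is attained whenever $4k$ measurements are allowed. The
bound has larger order than \eqref{count} when $k=n^{1-o(1)}$ and
$\ell=o(\log n)$. It follows from a stronger statement. For
$k\ge n^{249/250}$, there must be $\Omega(k)$ quantizers that each have
polynomially many levels, even if the nonzero entries are known to lie in
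$[1,4]$ and only the support is wanted. Nothing is assumed about the
entries of the matrix or the positions of the thresholds.

Section~\ref{counting} gives the elementary bounds and shows by examples
when \eqref{count} is attainable. Section~\ref{main} defines the model and
states the main theorem, which is proved in Section~\ref{proof}. In
Section~\ref{fixed} we return to the fixed-point model of \cite{ACS}, and
determine the best precision per measurement up to an additive constant in
two ranges of the parameters.

\section{The Reach of the Counting Bound}\label{counting}

Throughout, $\ell\ge2$ is an integer and $\log$ has base two. Let $\cX$ be
the set of nonzero vectors in $\R^n$ with at most $k$ nonzero entries, all
of magnitude in $[1,2^\ell]$. As in \cite{ACS}, to \emph{recover} $x$
means to output a vector $\hat x$ with the same support and with
$\|\hat x-x\|_\infty<2^{-\ell}\|x\|_\infty$.

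An encoder that sees all the exact measurements at once can attain
\eqref{count}, by solving for $x$ and describing it. Separate quantizers
can also attain it, if the signal is discrete or if there is no
compression.

\begin{example}
Let $N\le(en/k)^k2^{(\ell+1)k}$ be the number of integer vectors in $\cX$,
and choose $a$ uniformly from $\{1,\dots,N^2\}^n$. Two distinct vectors
have the same inner product with $a$ with probability at most $N^{-2}$, so
some $a$ separates all $N$ of them. The single measurement $\ip ax$ is an
integer of magnitude at most $k2^\ell N^2$, and has
$O(k\ell+k\log\frac nk)$ bits.
\end{example}

\begin{example}
Let $A$ be the identity, and round each coordinate to a multiple of
$2^{-\ell}$. This recovers every $x\in\cX$ from $O(n\ell)$ bits, which
matches \eqref{count} when $k=\Omega(n)$.
\end{example}

A stronger lower bound must therefore use both the real values of the
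signal and the shortage of measurements. Standard arguments give the
following two bounds.

\begin{prop}\label{easy}
Recovering every $x\in\cX$ requires at least $k\ell+k\log\frac nk$ bits.
If $4k<n$, it can be done with $4k$ measurements, each quantized uniformly
with $2\ell+O(\log n)$ bits.
\end{prop}

\begin{IEEEproof}
There are $\binom nk2^{k\ell}$ vectors in $\cX$ with exactly $k$ nonzero
entries, all odd integers. No output recovers two of them. This proves the
lower bound.

Let $A$ be a $4k\times n$ standard Gaussian matrix. The distance from a
column to the span of $2k-1$ others is the length of a standard Gaussian
vector in $\R^{2k+1}$. It is below $1/n$ with probability at most
$n^{-2k-1}$, and there are at most $n^{2k}$ choices of columns. Hence some
$A$ has all these distances at least $1/n$, and also has all entries at
most $n$ in magnitude. Then $\|z\|_\infty\le n\|Az\|_2$ for every
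$2k$-sparse $z$. Divide $[-n^22^\ell,n^22^\ell]$ into intervals of length
$2^{-\ell}/n^2$. Two signals in $\cX$ with the same quantized measurements
differ by less than $2^{-\ell}$ in every coordinate, so the decoder may
output any consistent member of $\cX$.
\end{IEEEproof}

\section{The Model and the Main Result}\label{main}

\begin{defn}
An \emph{interval quantizer} with $q$ levels is a partition of $\R$ into
$q$ intervals, which may be unbounded or single points. It reports the
interval that contains its input, at a cost of $\log q$ bits. The finite
endpoints of the intervals are its \emph{thresholds}.
\end{defn}

\begin{defn}
A \emph{scheme} consists of a matrix $A\in\R^{m\times n}$ and one interval
quantizer for each row, all fixed before the signal is chosen. Its cost is
the sum of the costs of its quantizers.
\end{defn}

The quantizers may differ from row to row and may be designed together
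with $A$. Rounding, truncation, saturation, companding and floating-point
formats are all included. A complex measurement whose real and imaginary
parts are quantized separately counts as two rows. The decoder is
unrestricted.

\begin{thm}\label{theor}
For every $\gamma\in(0,1)$ there is an $n_0$ with the following property.
Let $n\ge n_0$ and $n^{249/250}\le k\le n$, and let $A$ be a real
$m\times n$ matrix with $m\le(1-\gamma)n$. Suppose that at most
$\gamma^2k/1000$ measurements are reported exactly, and that each of the
others passes through an interval quantizer with at most $n^{1/250}$
levels. Then there are two $k$-sparse signals, with different supports and
with all nonzero entries in $[1,4]$, that produce the same reports.
\end{thm}

The proof is given in Section~\ref{proof}. The theorem shows that the
upper bound in Proposition~\ref{easy} has the right order.

\begin{cor}\label{total}
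Fix $\gamma\in(0,1)$ and let $\ell\ge2$. Every scheme with at most
$(1-\gamma)n$ rows that allows recovery of all $x\in\cX$ costs
$\Omega_\gamma(k\ell+k\log n)$ bits. Recovery of the supports alone costs
$\Omega_\gamma(k\log n)$ bits. If $4k\le(1-\gamma)n$, the least cost of
recovery is $\Theta_\gamma(k\ell+k\log n)$.
\end{cor}

\begin{IEEEproof}
There are at least $\max\{\binom nk,2^k-1\}$ supports. This gives
$\Omega_\gamma(k\log n)$ if $n<n_0$ or $k<n^{249/250}$. Otherwise more
than $\gamma^2k/1000$ quantizers have more than $n^{1/250}$ levels, since
if not, we could report those measurements exactly and apply
Theorem~\ref{theor}. These quantizers alone cost $\Omega_\gamma(k\log n)$
bits. The rest is Proposition~\ref{easy}.
\end{IEEEproof}

For instance, take $k=\lfloor n/10\rfloor$ and nonzero entries in $[1,4]$.
With $n$ measurements, $n$ bits determine the support. With $0.99n$
measurements, $\Theta(n\log n)$ bits are necessary and sufficient.

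\begin{remark}
The theorem is about exact recovery of every support. It makes no claim
about random signals, approximate supports, or thresholds that adapt to
other measurements. Corollary~\ref{total} also does not cover quantizers
with disconnected cells, such as those of \cite{Bou}. We have not
optimized the exponent $1/250$, and $n_0$ is very large.
Section~\ref{fixed} gives a bound with small explicit constants in the
fixed-point model.
\end{remark}

\section{Proof of Theorem~\ref{theor}}\label{proof}

The two signals will be $x$ and $x+w$. The sparse vector $w$ switches on
one new coordinate, and changes each measurement by only about $n^{-1/2}$
of its natural scale. We need an $x$ whose measurements are all farther
than that from their thresholds. A random $x$ may be too close to about
$\sqrt n$ thresholds, and we repair all of these at once by a short
perturbation. The main difficulty is that, for an arbitrary matrix, the
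scale of a row depends on the support, and many rows may become almost
parallel on it. The first two of our four steps deal with this.

We write $z(p)$ for a coordinate of $z$, $\|z\|$ for the Euclidean norm,
$\R^S$ for the vectors supported in $S\subseteq[n]$, and $\Pi_W$ for the
orthogonal projection onto $W$. We use four lemmas.

Given a subspace $W\subseteq\R^n$ and a set $S$, call $p\notin S$
\emph{free for $(W,S)$} if some $d\in W\cap\R^{S\cup\{p\}}$ has $d(p)=1$
and $\|d\|^2\le2$. The first lemma is the usual leave-one-out estimate for
leverage scores (cf.\ \cite{CLM}). The second is a classical trace
argument.

\begin{lem}\label{free}
Let $W$ have codimension at most $r$, and let $S$ be a uniformly random
$s$-subset of $N\subseteq[n]$, where $s<|N|$. The expected number of
$p\in N\setminus S$ that are not free for $(W,S)$ is at most $2rn/(s+1)$.
\end{lem}

\begin{IEEEproof}
For a set $U$ of size $s+1$, the projection $\Pi$ onto $W\cap\R^U$ has
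trace at least $s+1-r$. So at most $2r$ elements $p\in U$ have
$\Pi_{pp}<1/2$. Every other $p\in U$ is free for $(W,U\setminus\{p\})$, as
shown by $d=\Pi e_p/\Pi_{pp}$. A uniform pair $(S,p)$ is obtained by
choosing $U\subseteq N$ and then $p\in U$ uniformly.
\end{IEEEproof}

\begin{lem}\label{spike}
A subspace of $\R^n$ of dimension $d\ge1$ contains a vector $u$ with
$\|u\|^2\le n/d$ and $u(j)=\|u\|_\infty=1$ for some $j$.
\end{lem}

\begin{IEEEproof}
The projection $\Pi$ onto the subspace has $\Pi_{pp}\ge d/n$ for some $p$.
The vector $z=\Pi e_p$ satisfies $\|z\|_\infty\ge\Pi_{pp}=\|z\|^2$. Divide
it by an entry of largest magnitude.
\end{IEEEproof}

The next lemma uses the partial coloring theorem of Lovett and Meka
\cite{LM}, in the following form. Let $\zeta_0\in[-1,1]^N$, let
$g_i\in\R^N$, and let $\beta_i\ge0$ satisfy
$\sum_ie^{-\beta_i^2/16}\le N/16$. Then some $\zeta\in[-1,1]^N$ has at
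least $N/2$ coordinates equal to $\pm1$ and satisfies
$|\ip{g_i}{\zeta-\zeta_0}|\le\beta_i\|g_i\|$ for all $i$. (In \cite{LM}
these coordinates are arbitrarily close to $\pm1$; equality follows by
compactness.)

\begin{lem}\label{round}
Let $u,g_1,\dots,g_M\in\R^n$ with $n\ge2$ and $M\le3n$. Let $\lambda>0$,
and let $W$ have codimension at most $r$. There is a $v\in u+W$ with
\begin{gather*}
|\supp v|\le\|u\|_1/\lambda+16(r+2),\\
|\ip{g_i}{v-u}|\le O(\lambda\log^{3/2}n)\,\|g_i\|\quad\text{for all }i.
\end{gather*}
Moreover, $v(p)=u(p)$ if $u(p)=0$ or $|u(p)|\ge\lambda$, and
$|v(p)|\le\lambda$ otherwise.
\end{lem}

\begin{IEEEproof}
Start from $v=u$, and call $p$ floating if $0<|v(p)|<\lambda$. For each
floating $p$, identify the segment between $0$ and $\lambda\sgn u(p)$ with
$[-1,1]$. While at least $16(r+2)$ coordinates float, apply the partial
coloring theorem to them. Use $\beta=0$ for a basis of $W^\perp$ and for
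the sign vector of $u$, and $\beta=8\sqrt{\ln n}$ for each $g_i$. The sum
in its hypothesis is at most $r+1+3n^{-3}\le r+2$.

Each round at least halves the number of floating coordinates, and changes
$\ip{g_i}{v}$ by at most $4\lambda\sqrt{\ln n}\,\|g_i\|$. It preserves
both $v+W$ and $\|v\|_1$. At the end, every nonzero coordinate that does
not float has magnitude at least $\lambda$.
\end{IEEEproof}

The last lemma is a local variant of Bang's lemma on planks \cite{Bang},
and is also proved by an extremal argument. Its point is that the length
of the perturbation depends only on the number of nearby hyperplanes.

\begin{lem}\label{margin}
Let $\nu_t$ be finitely many unit vectors in a Euclidean space, with
$\sum_t\ip{\nu_t}{z}^2\le\Lambda\|z\|^2$ for all $z$. Let $\rho>0$, and
let $\xi_t$ be real numbers, at most $N$ of which have $|\xi_t|<\rho$.
Then there is a $z$ with
\[
\|z\|^2\le\frac{\rho^2N}{\Lambda},\qquad
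|\xi_t+\ip{\nu_t}{z}|\ge\frac{\rho}{4\Lambda}\quad\text{for all }t.
\]
\end{lem}

\begin{IEEEproof}
Put $\phi(y)=(\rho-|y|)_+^2$, and let $z$ minimize
\[
\Phi(z)=\Lambda\|z\|^2+\sum_t\phi(\xi_t+\ip{\nu_t}{z}).
\]
The bound on $\|z\|$ follows from $\Phi(z)\le\Phi(0)\le\rho^2N$. Observe
that
\[
\phi(y)=y^2-2\rho|y|+\bigl(\rho^2-(|y|-\rho)_+^2\bigr),
\]
where the second and third terms are concave. Fix $t$, put
$y=\xi_t+\ip{\nu_t}{z}$, and let $h>0$. In the second difference below,
every concave term contributes at most zero. We discard all of them except
$-2\rho|y|$ for the index $t$. Since $|y+h|+|y-h|\ge2h$, we get
\begin{align*}
0&\le\Phi(z+h\nu_t)+\Phi(z-h\nu_t)-2\Phi(z)\\
&\le4\Lambda h^2-4\rho(h-|y|).
\end{align*}
Taking $h=\rho/(2\Lambda)$ gives $|y|\ge\rho/(4\Lambda)$.
\end{IEEEproof}

We now prove the theorem. Let $a_1,\dots,a_m$ be the rows of $A$, and let
$H$ be the set of rows reported exactly. Put $K=n^{1/250}$, so that
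$k\ge n/K$ and $\sqrt n=K^{125}$. Implicit constants may depend on
$\gamma$, and $n$ is assumed large in terms of $\gamma$.

\smallskip
{\it Step~1: Choosing a scale for each row.}
For $I\subseteq[m]$ and $S\subseteq[n]$, let $W_I$ be the space of vectors
orthogonal to all $a_i$ with $i\in I$. Put $F=W_I\cap\R^S$ and
\[
\mu_i=\max_{p\in S}|a_i(p)|,\qquad
\sigma_i^2=\|\Pi_Fa_i\|^2+n^{-20}\mu_i^2 .
\]
The scale $\sigma_i=\sigma_i(I,S)$ is nonincreasing in $I$ and
nondecreasing in $S$. For a fixed value $\mu_i>0$, the number
$\ln\sigma_i^2$ is confined to an interval of length $22\ln n$. For
$p\notin S$, define
\[
r_i=\frac{\Pi_Fa_i}{\sigma_i},\qquad
\delta_{ip}=1-\frac{\sigma_i^2(I,S)}{\sigma_i^2(I,S\cup\{p\})},
\]
where $r_i$ or $\delta_{ip}$ is taken to be zero if its denominator
vanishes. Note that $\|r_i\|\le1$.

We claim that there are $I\supseteq H$ and $S$, with $|S|\le\gamma k/8$,
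such that at most $\gamma n/4$ columns outside $S$ are not free for
$(W_I,S)$, and
\begin{equation}\label{pin}
\sum_{i,i'}\ip{r_i}{r_{i'}}^2\le nK^2,\qquad
\sum_i\sum_{p\notin S}\delta_{ip}\le nK^2 .
\end{equation}
The argument adapts the random conditioning idea of \cite{Mon,RT}, and
applies it to both rows and columns.

Let $t_0=\lceil\gamma^2k/1000\rceil$ and $s_0=\lfloor\gamma k/16\rfloor$.
Independently, choose uniform rows $i_1,\dots,i_{t_0}$, a uniform ordering
$p_1,\dots,p_n$ of the columns, and uniform integers $t\in[0,t_0)$ and
$s\in[s_0,2s_0)$. Set
\[
I=H\cup\{i_1,\dots,i_t\},\qquad S=\{p_1,\dots,p_s\}.
\]

First fix $S$ and a row $i$ with $\mu_i>0$; the other rows have $r_i=0$.
Adding $i'$ to $I$ replaces $F$ by $F\cap r_{i'}^\perp$. This lowers
$\sigma_i^2$ by at least $\sigma_i^2\ip{r_i}{r_{i'}}^2$, and so lowers
$\ln\sigma_i^2$ by at least $\ip{r_i}{r_{i'}}^2$. The decrements along
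$i_1,\dots,i_{t_0}$ add up to at most $22\ln n$. Averaging over $t$ and
summing over $i$ gives
\[
\E\sum_{i,i'}\ip{r_i}{r_{i'}}^2\le\frac{22m^2\ln n}{t_0}=O(nK\log n).
\]

Next fix $I$ and $i$, and let $s$ run through $[s_0,2s_0)$. Adding
$p_{s+1}$ strictly increases $\mu_i$ with probability at most $1/(s+1)$.
So the number $J$ of such steps has $\E J\le1$. Each of them has
$\delta_{ip_{s+1}}\le1$. The other steps form at most $J+1$ runs on which
$\mu_i$ is constant. On such a run, $\delta_{ip_{s+1}}$ is zero if
$\mu_i=0$, and otherwise is at most the increase in $\ln\sigma_i^2$. Hence
$\sum_s\delta_{ip_{s+1}}\le J+22(J+1)\ln n$, and
\[
\E\sum_i\sum_{p\notin S}\delta_{ip}\le\frac{45mn\ln n}{s_0}=O(nK\log n).
\]

By Markov's inequality, \eqref{pin} holds with probability $1-o(1)$.
Finally, $|I|\le\gamma^2k/500$, so by Lemma~\ref{free} the expected number
of columns that are not free is at most $\gamma n/8$. That number is at
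most $\gamma n/4$ with probability at least $1/2$. This proves the claim.
We fix such $I$ and $S$, and with them $F$, $\mu_i$, $\sigma_i$ and $r_i$.

\smallskip
{\it Step~2: Splitting the rows into large and small entries.}
For each free $p$, let $d_p$ be the shortest vector of
$W_I\cap\R^{S\cup\{p\}}$ with $d_p(p)=1$. Then $\|d_p\|^2\le2$ and
$d_p\perp F$. Put $\ta_i(p)=\ip{a_i}{d_p}$. We have
\begin{equation}\label{grow}
\sigma_i^2(I,S\cup\{p\})\ge\sigma_i^2+\ta_i(p)^2/2 .
\end{equation}

Call the entry $(i,p)$ \emph{large} if $|\ta_i(p)|>\sigma_i$. For a large
entry, set $T_i(p)=0$ and $\omega_{ip}=1$. For any other entry, write
$\ta_i(p)=\sigma_iT_i(p)$, with $T_i(p)=0$ if $\sigma_i=0$, and set
$\omega_{ip}=T_i(p)^2$. By \eqref{grow}, $\omega_{ip}\le3\delta_{ip}$, so
\[
\sum_{i,p}\omega_{ip}\le3nK^2 .
\]
Let $P_0$ be the set of free $p$ with $\sum_i\omega_{ip}\le K^3$. It omits
at most $3n/K$ free columns, and each of its columns has at most $K^3$
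large entries. From now on we regard $\ta_i$ and $T_i$ as vectors in
$\R^{P_0}$.

For $z\in\R^{P_0}$, put $Dz=\sum_pz(p)d_p$. This vector lies in $W_I$,
agrees with $z$ outside $S$, and satisfies
\[
\ip{a_i}{Dz}=\ip{\ta_i}{z},\qquad (Dz)(q)=\ip{c_q}{z}\quad(q\in S),
\]
where $c_q\in\R^{P_0}$ is given by $c_q(p)=d_p(q)$.

Let $G$ be the matrix whose rows are all the $T_i$ and all the $c_q$. The
squares of its entries add up to at most $4nK^2$. Let $V$ be the span of
its right singular vectors with singular value greater than $K^6$. Then
\begin{equation}\label{Gbound}
\dim V\le4n/K^{10},\qquad \|Gz\|\le K^6\|z\|\quad(z\in V^\perp).
\end{equation}
By Lemma~\ref{free}, there is a set $S'\subseteq P_0$ of size
$\lceil n/K^9\rceil$ such that all but at most $8n/K$ elements of
$P_0\setminus S'$ are free for $(V^\perp,S')$. Let $P$ be the set of these
free elements. Adding up the losses gives
\[
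|P|\ge n-3\gamma n/8-o(n)\ge(1-\gamma/2)n .
\]

Consider now the operator $\sum_ir_ir_i^\top$ on $F$. Let $F_1$ be the
span of its eigenvectors with eigenvalue at most $K^8$. By \eqref{pin},
the squares of all the eigenvalues add up to at most $nK^2$. So the
eigenvalues above $K^8$ add up to at most $n/K^6$, which means that
\[
\sum_i\|r_i-\Pi_{F_1}r_i\|^2\le n/K^6 .
\]
It follows that all rows $i$ outside a set $X$ of size $O(n/K^6)$ have
these three properties:
\begin{enumerate}
\item[(R1)] $\sum_p\omega_{ip}\le K^8$, and in particular
$\|T_i\|\le K^4$;
\item[(R2)] row $i$ has no large entry in a column of $S'$;
\item[(R3)] $\|r_i-\Pi_{F_1}r_i\|\le1/2$.
\end{enumerate}

\smallskip
{\it Step~3: Constructing the difference of the signals.}
This is where compression is used. The space
$\ker A\cap V^\perp\cap\R^P$ has dimension at least
$|P|-m-\dim V\ge\gamma n/4$. By Lemma~\ref{spike}, it contains a vector
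$u$ with $u(j)=\|u\|_\infty=1$ and $\|u\|^2\le4/\gamma$.

The vector $Du-u$ lies in $W_I\cap\R^S=F$, while both $Du$ and $u$ are
orthogonal to $F$. So $Du=u$. Consequently $\ip{\ta_i}{u}=0$ for all $i$,
and $\ip{c_q}{u}=0$ for all $q\in S$.

Let $\ta_i'$ be the restriction of $\ta_i$ to $P\setminus\{j\}$. Apply
Lemma~\ref{round} to $u$, with $\lambda=K^5/\sqrt n$ and with the test
vectors $\ta_i'$, $T_i$ and $\Pi_{V^\perp}c_q$. Take for $W$ the space of
vectors orthogonal to $V$ and to every $\ta_i$ with $i\in X$. Since
$\|u\|_1=O(\sqrt n)$, we obtain $v\in\R^P$ with $v(j)=\|v\|_\infty=1$ and
\begin{equation}\label{err}
|\supp v|=O(n/K^5),\qquad |\ip{g}{v-u}|\le\frac{K^6\|g\|}{\sqrt n}
\end{equation}
for every test vector $g$.

Put $w=Dv$. For $q\in S$ we have $w(q)=\ip{\Pi_{V^\perp}c_q}{v-u}$, so
$|w(q)|\le K^{12}/\sqrt n$ by \eqref{Gbound} and \eqref{err}. Thus
\begin{equation}\label{w}
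w(j)=\|w\|_\infty=1,\qquad \ip{a_i}{w}=0\quad(i\in H\cup X).
\end{equation}

Call a row $i\notin X$ \emph{active} if it has a large entry in a column
of $\supp v$, or if $|\ip{T_i}{u}|>K^{10}/\sqrt n$. There are $O(n/K^2)$
rows of the first kind. By \eqref{Gbound}, there are $O(n/K^8)$ of the
second. For each active row, choose a column $p\in P\setminus\{j\}$ that
maximizes $|\ta_i(p)|$. Let $Q$ be the set of chosen columns, and put
\[
\tau_i=\max\bigl(\{\sigma_i\}\cup\{|\ta_i(p)|:p\in Q\}\bigr).
\]
We claim that
\begin{equation}\label{small}
|\ip{a_i}{w}|\le2K^{10}\tau_i/\sqrt n\qquad(i\notin X).
\end{equation}
If $i$ is active, then $\ta_i(p)^2\le\tau_i^2\omega_{ip}$ for all
$p\in P\setminus\{j\}$, so $\|\ta_i'\|\le K^4\tau_i$ by (R1). Since
$\ip{a_i}{w}=\ip{\ta_i'}{v-u}$, the claim follows from \eqref{err}. If $i$
is not active, then
\[
\ip{a_i}{w}=\sigma_i\ip{T_i}{u}+\sigma_i\ip{T_i}{v-u},
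\]
and each term has magnitude at most $K^{10}\sigma_i/\sqrt n$.

The support of our first signal will be
\[
U=(S\cup S'\cup Q\cup\supp v)\setminus\{j\}.
\]
It contains $S\cup S'\cup Q$, and $|U|\le k/8+O(n/K^2)<k$.

\smallskip
{\it Step~4: Keeping away from the thresholds.}
Let $Y$ be the set of rows $i\notin H\cup X$ with $\tau_i>0$. By \eqref{w}
and \eqref{small}, all other rows have $\ip{a_i}{w}=0$.

Put $F_2=V^\perp\cap\R^{Q\cup S'}$, which is orthogonal to $F_1$. For
$z=z_1+z_2\in F_1\oplus F_2$, let $Lz=z_1+Dz_2$. This vector is supported
in $U$, and $\|Lz\|\le K^7\|z\|$ by \eqref{Gbound}. For $i\in Y$, define
$g_i\in F_1\oplus F_2$ by $\ip{g_i}{z}=\ip{a_i}{Lz}/\tau_i$. By (R2),
\[
\ip{g_i}{z}=\frac{\sigma_i}{\tau_i}\ip{r_i}{z_1}
+\frac{\sigma_i}{\tau_i}\ip{T_i}{z_2}
+\sum_{\substack{p\in Q\\(i,p)\text{ large}}}
\frac{\ta_i(p)}{\tau_i}z_2(p).
\]
View the three terms as linear maps from $F_1\oplus F_2$ to $\R^Y$. The
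first has norm at most $K^4$, and the second at most $K^6$. The matrix of
the third has entries of magnitude at most one, with at most $K^8$ nonzero
entries in a row and $K^3$ in a column. Its norm is therefore at most
$K^{11/2}$. Hence
\begin{equation}\label{bessel}
\sum_{i\in Y}\ip{g_i}{z}^2\le K^{13}\|z\|^2,\qquad \|g_i\|\le K^7 .
\end{equation}

Call $i\in Y$ \emph{negligible} if $\tau_i\le n^{-9}\mu_i$. We show that
every other $i\in Y$ satisfies
\begin{equation}\label{lower}
\|g_i\|\ge1/(4K^4).
\end{equation}
Suppose first that $\tau_i>2K^4\sigma_i$. Then $|\ta_i(p)|=\tau_i$ for
some $p\in Q$. Since $p$ is free for $(V^\perp,S')$, there is an
$f\in\R^{S'}$ with $\|f\|\le1$ and $e_p+f\in F_2$. By (R1) and (R2),
\[
|\ip{g_i}{e_p+f}|\ge1-K^4\sigma_i/\tau_i\ge1/2,
\]
which gives \eqref{lower}. Suppose instead that $\tau_i\le2K^4\sigma_i$.
Since $i$ is not negligible, $\sigma_i\ge2n^{-10}\mu_i$, and so
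$\|r_i\|^2\ge3/4$. By (R3), $\|\Pi_{F_1}r_i\|\ge1/2$. The component of
$g_i$ in $F_1$ is $(\sigma_i/\tau_i)\Pi_{F_1}r_i$, so \eqref{lower} holds
again.

Let $x_0\in\R^U$ have independent Gaussian coordinates with mean $5/2$ and
standard deviation $1/K$. For each pair $t=(i,\theta)$, where $i\in Y$ is
not negligible and $\theta$ is a threshold of row $i$, put
\[
\nu_t=\frac{g_i}{\|g_i\|},\qquad
\xi_t=\frac{\ip{a_i}{x_0}-\theta}{\tau_i\|g_i\|}.
\]
Each row has at most $K$ thresholds. By \eqref{bessel} and \eqref{lower},
the $\nu_t$ satisfy the hypothesis of Lemma~\ref{margin} with
$\Lambda=K^{23}$. Set $\rho=K^{38}/\sqrt n$.

Since $S\cup Q\subseteq U$ and $\|d_p\|^2\le2$, the restriction of $a_i$
to $U$ has norm at least $\max\{\mu_i,\tau_i/2\}$. So, for $i\in Y$, any
$\theta$ and any $\eta>0$,
\[
\Pr\bigl[|\ip{a_i}{x_0}-\theta|\le\eta\bigr]
\le\frac{K\eta}{\max\{\mu_i,\tau_i/2\}}.
\]
In particular $\Pr[|\xi_t|<\rho]\le2\rho K^8$. There are at most $nK$
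thresholds altogether. By Markov's inequality and union bounds, we can fix
$x_0$ so that:
\begin{itemize}
\item its coordinates on $U$ lie in $[9/4,11/4]$;
\item at most $\rho nK^{10}$ pairs $t$ have $|\xi_t|<\rho$;
\item for each negligible $i$, the number $\ip{a_i}{x_0}$ is farther than
$n^{-3}\mu_i$ from every threshold of row $i$.
\end{itemize}

Let $z$ be given by Lemma~\ref{margin}, and put $x=x_0+Lz$. We have
\[
\|z\|^2\le\rho^3nK^{10}/\Lambda=K^{101}/\sqrt n=K^{-24},
\]
so $\|Lz\|\le K^{-5}$. Thus $x$ has support $U$, with entries in $[2,3]$.
By \eqref{w}, $x+w$ has support $U\cup\{j\}$, with entries in $[1,4]$.
Both vectors are $k$-sparse.

It remains to compare their reports on the rows $i\in Y$. If $i$ is not
negligible, then for each of its thresholds $\theta$,
\begin{align*}
|\ip{a_i}{x}-\theta|&=\tau_i\|g_i\|\,|\xi_t+\ip{\nu_t}{z}|\\
&\ge\frac{K^{11}\tau_i}{16\sqrt n}>|\ip{a_i}{w}|,
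\end{align*}
by \eqref{lower} and \eqref{small}. If $i$ is negligible, then
\[
|\ip{a_i}{Lz}|+|\ip{a_i}{w}|\le2\tau_i<n^{-3}\mu_i .
\]
In both cases, the closed segment between $\ip{a_i}{x}$ and
$\ip{a_i}{x+w}$ contains no threshold. So $x$ and $x+w$ produce the same
reports, and Theorem~\ref{theor} is proved.

\section{Sharp Bounds on Fixed-Point Precision}\label{fixed}

In the model of \cite{ACS}, all measurements share one precision and the
errors are arbitrary. We say that $A$ \emph{allows recovery from $b$
accurate bits} if one decoder recovers every $x\in\cX$ from every $\hat y$
with
\[
\|\hat y-Ax\|_\infty\le2^{-b}\|Ax\|_\infty .
\]
This is a question about conditioning in the maximum norm; restricted
isometries in the $\ell_p$ norms with finite $p$ are studied in
\cite{AGR}. Here there are no thresholds to avoid, and Lemma~\ref{spike}
alone gives a lower bound with explicit constants.

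\begin{thm}\label{fixedlower}
Let $\ell\ge2$, $2\le k\le n$ and $m\le n/2$. If a real $m\times n$ matrix
allows recovery from $b$ accurate bits, then
\[
b\ge\ell+\tfrac12\log k+\tfrac12\log\min\{k,n/m\}-5 .
\]
\end{thm}

\begin{IEEEproof}
Let $h=\lfloor k/2\rfloor\ge k/3$. Write $A=A_1+A_2$, where $A_1$ keeps
the $h$ entries of largest magnitude in each row. Scale $A$ so that the
largest $\ell_1$ norm of a row of $A_1$ is one. The entries of $A_2$ then
have magnitude at most $1/h$.

By Lemma~\ref{spike}, there is a $u\in\ker A_1$ with
$u(j)=\|u\|_\infty=1$ and $\|u-e_j\|^2\le m/(n-m)\le2m/n$. Let $v$ keep
coordinate $j$ and the $h-1$ other coordinates of $u$ of largest
magnitude. Then $\|u-v\|_\infty\le\sqrt{2m/(nh)}$ and
$\|v\|_1\le1+\sqrt{2mh/n}$. Since $Av=A_1(v-u)+A_2v$,
\[
\|Av\|_\infty\le\frac1h+2\sqrt{\frac{2m}{nh}}
\le\frac{8}{\sqrt{k\min\{k,n/m\}}}.
\]

Take a row $a$ of $A$ whose $h$ kept positions, forming a set $U$, satisfy
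$\sum_{p\in U}|a(p)|=1$. If $j\in U$, then $A_1u=0$ gives
$|a(j)|\le\sum_{p\in U\setminus\{j\}}|a(p)|$. In either case, the last sum
is at least $1/2$. Put $x(p)=(2^\ell-1)\sgn a(p)$ on
$(U\cup\supp v)\setminus\{j\}$, with $\sgn0=1$, and put $x(p)=0$
elsewhere. Both $x$ and $x+v$ belong to $\cX$, their supports differ, and
$\|Ax\|_\infty\ge2^{\ell-2}$. The vector $A(x+v)$ must not be an
admissible observation of $x$. Hence $\|Av\|_\infty>2^{\ell-2-b}$, and the
bound follows.
\end{IEEEproof}

The next theorem shows that this is sharp at both ends of the range of
$n/m$. Its two parts use the following known results; see \cite{FR} for
the random constructions.

First, if $m\ge Ck\log(2n/k)$ for a suitable absolute constant $C$, there
is an $m\times n$ sign matrix $A$ such that $A/\sqrt m$ has restricted
isometry constant $\delta_{4k}\le1/5$. For such a matrix, $\ell_1$
minimization finds any $k$-sparse $x$ within Euclidean distance $O(\eta)$,
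given $\eta$ and a $\hat y$ with $\|\hat y-Ax\|\le\eta\sqrt m$ \cite{CRT}.

Second, let $B$ be the adjacency matrix of a bipartite graph whose $n$
left vertices have degree $d$, and in which every set $U$ of at most $2k$
left vertices has at least $\frac78d|U|$ neighbors. Then a linear program
finds any $k$-sparse $x$ within $\ell_1$ distance $O(\eta/d)$, given
$\eta$ and a $\hat y$ with $\|\hat y-Bx\|_1\le\eta$
\cite{BGIKS}, \cite[Ch.~13]{FR}. For every $\kappa>0$ there are $d$ and
$\alpha>0$ such that these graphs exist, with at most $\kappa n/4$ right
vertices, whenever $1\le k\le\alpha n$.

\begin{thm}\label{fixedupper}
Let $\ell\ge2$.
\begin{enumerate}
\item[(a)] If $Ck\log(2n/k)\le m\le n$, some $m\times n$ matrix allows
recovery from $\ell+\log k+O(1)$ accurate bits by convex programming.
\item[(b)] For every $\kappa\in(0,1/2]$ there is an $\alpha>0$ such that,
for $1\le k\le\alpha n$, some matrix with at most $\kappa n$ rows allows
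recovery from $\ell+\frac12\log k+O_\kappa(1)$ accurate bits by linear
programming.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $b\ge1$. The decoder knows $\eta=2^{1-b}\|\hat y\|_\infty$, which
satisfies
\[
\|\hat y-Ax\|_\infty\le\eta\le2^{2-b}\|Ax\|_\infty .
\]
It suffices to estimate $x$ with error less than
$2^{-\ell-1}\|x\|_\infty\le1/2$ in each coordinate. Setting the entries of
magnitude below $1/2$ to zero then gives the right support.

For (a), use the sign matrix above. The error is $O(\eta)$, and
$\|Ax\|_\infty\le k\|x\|_\infty$. So $b=\ell+\log k+O(1)$ is enough.

For (b), we refine an $\ell_1$ estimate by means of an incoherent matrix,
a device also used in \cite{NNW}. Start from the graph above, and split
its right vertices into vertices of degree at most
$\Delta=\lceil4d/\kappa\rceil$. This preserves the expansion and adds at
most $\kappa n/4$ vertices. Let $B_1$ be the resulting adjacency matrix.

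Let $r=\lceil\sqrt k\rceil$, and choose a prime
$q\in[4r/\kappa,8r/\kappa]$. If $\alpha$ is small enough, then $q^2\le n$.
Divide the columns into $\lceil n/q^2\rceil$ groups, and identify each
group with a subset of $\F_q^2$. The rows of $B_2$ are the indicator
vectors of the lines with slopes $1,\dots,r$ in each group. There are at
most $2rn/q\le\kappa n/2$ of them. The matrix $B_2^\top B_2$ has $r$ on
its diagonal, and its other entries are $0$ or $1$. Let $A$ consist of the
rows of $B_1/\Delta$ and $B_2/q$, so that $\|Ax\|_\infty\le\|x\|_\infty$.
Write $\hat y_1,\hat y_2$ for the two parts of $\hat y$.

Set to zero the entries of $\hat y_1$ of magnitude at most $\eta$. The
result differs from $B_1x/\Delta$ in at most $dk$ entries, and by at most
$2\eta$ in each. The linear program therefore gives $\tilde x$ with
$\|\tilde x-x\|_1=O_\kappa(k\eta)$. Put
\[
x^\circ=\tilde x+r^{-1}B_2^\top(q\hat y_2-B_2\tilde x).
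\]
Then $x^\circ-x$ is the sum of $(I-r^{-1}B_2^\top B_2)(\tilde x-x)$ and
$r^{-1}B_2^\top(q\hat y_2-B_2x)$. Hence
\[
\|x^\circ-x\|_\infty\le\|\tilde x-x\|_1/r+q\eta=O_\kappa(\sqrt k\,\eta),
\]
and $b=\ell+\frac12\log k+O_\kappa(1)$ is enough.
\end{IEEEproof}

These two theorems show how far the bound $\ell+\log k+\frac12\log m+O(1)$
of \cite{ACS} can be lowered by the choice of matrix, for $k\ge2$. When
$Ck\log\frac{2n}{k}\le m\le n/k$, the optimum is $\ell+\log k\pm O(1)$, so
the term $\frac12\log m$ can be removed and nothing more. When
$m=\lfloor\kappa n\rfloor$ and $k\le\alpha n$, the optimum is
$\ell+\frac12\log k\pm O_\kappa(1)$. Between these two ranges, our upper
and lower bounds on $b-\ell$ agree up to a factor of two and an additive
constant, and we leave the exact value open.

\end{document}
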